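\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}[lemma]{Fact}
\def\R{\mathbb R}
\def\I{\mathbb I}
\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\Len}{Length}
\DeclareMathOperator{\Freq}{Freq}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Helly-Type Convergence Theorems for String-Averaging]
{Helly-Type Convergence Theorems for String-Averaging with Infinitely
Many Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A string-averaging algorithm seeks a common point of closed convex sets
in $\R^n$ by averaging the results of finite sequences of projections.
With infinitely many sets, it is not enough to use each set infinitely
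often. The known conditions on the schedule make the algorithm
repeatedly treat \emph{every} finite collection of the sets within a
short time. We ask how many sets really have to be treated together, and
find that this is governed by the codimension $m$ of the intersection.
For $m\ge2$ the number is exactly $2m-2$ if all collections of that size
are treated with frequency bounded away from zero, and $2m-1$ suffices
with no such uniformity. It follows that each set may be skipped in any
pattern of sweeps of density at most $\delta$, with convergence still
guaranteed, if and only if $\delta<1/(2m-2)$. It also follows that for
every $n$ some schedule solves all problems in $\R^n$ but not all
problems in $\R^{n+1}$. For constraints supplied by finitely many
infinite data streams, we give a necessary and sufficient condition on
which streams must be available together. The convergence results allow
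summable perturbations and operators more general than projections.
\end{abstract}

\maketitle

\section{Introduction}

In a \emph{convex feasibility problem} one is given closed convex sets
that have a common point, and must approximate such a point. Projection
methods do this by visiting the sets according to a schedule.
\emph{String-averaging}, introduced by Censor, Elfving and Herman
\cite{CEH01}, includes both the sequential and the simultaneous methods
of this kind. We study it for countably many sets in $\R^n$, a situation
that arises when measurements keep arriving and each contributes a
constraint.

For finitely many sets the schedule hardly matters: the iterates
converge to a solution as soon as every set receives infinite total
weight. See Aharoni and Censor \cite{AhCe89} for block-iterative
methods, and Kong, Pajoohesh and Herman \cite[Thm.~4.1]{KPH18} for
string-averaging. For infinitely many sets this fails even in the plane,
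as Combettes showed \cite[Ex.~4.1]{Comb97}.

The paper \cite{KPH18}, which is our starting point, asks which
schedules do lead to a solution. Two of its answers lie at opposite
extremes. If the intersection has an interior point, it is still enough
to check the schedule on \emph{one set at a time}
\cite[Thm.~2.1]{KPH18}. For arbitrary sets, convergence is proved under
a condition that makes the algorithm return again and again to
\emph{every finite collection of sets}, each time within a short stretch
of the computation \cite[Thm.~3.1]{KPH18}. The admissible controls used
in \cite{Comb97} and in the recent papers \cite{BGR23,BaCe26}, in which
each index recurs with bounded gaps, have the same effect. Exact
conditions are known for rules of a different type, which compare the
distances from the current point to all of the sets \cite{BoKo23}.

We determine what lies between these extremes. As in Helly's theorem,
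only collections of a fixed size need to be checked, and that size
depends only on the codimension of the intersection.

\subsection{Notation and Definitions}

Let $C_1,C_2,\dots$ be closed convex subsets of $\R^n$ with
$F=\bigcap_iC_i\ne\emptyset$. The \emph{codimension} of the problem is
$m=n-\dim F$. An \emph{index} is a positive integer, and
$C_J=\bigcap_{i\in J}C_i$ for a set $J$ of indices. We write $d(y,C)$
for Euclidean distance and $P_i$ for the projection on $C_i$.

We allow any operators $T_i:\R^n\to\R^n$ with the following properties.
\begin{itemize}
\item[\textbf{A1}.] There is $\gamma>0$ such that
$\|T_iy-c\|^2\le\|y-c\|^2-\gamma\|T_iy-y\|^2$ for all $i$, all
$y\in\R^n$ and all $c\in C_i$.
\item[\textbf{A2}.] For each $i$, if $y_r\to y$ and $T_iy_r-y_r\to0$,
then $y\in C_i$.
\end{itemize}
The main case is $T_i=P_i$. Subgradient projections, and firmly
nonexpansive maps with fixed point set $C_i$, are other standard
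examples.

Our notation for strings follows \cite{KPH18}. An \emph{index vector} is
a nonempty finite sequence $\iota=(\iota_1,\dots,\iota_p)$ of indices.
We put $\Len(\iota)=p$ and
$T[\iota]=T_{\iota_p}\circ\dots\circ T_{\iota_1}$. The set of index
vectors in which $i$ occurs is $\I\langle i\rangle$, and $\Pos(i,\iota)$
is the position of the first occurrence. A \emph{schedule} is a sequence
$w^0,w^1,\dots$ of finitely supported probability distributions on the
index vectors. From a seed $x^0$ it generates the iterates
\begin{equation}\label{alg}
x^{k+1}=\sum_\iota w^k(\iota)\,T[\iota](x^k)+\bm v^k,
\end{equation}
where the perturbations satisfy $\sum_k\|\bm v^k\|<\infty$.

A schedule \emph{succeeds in codimension $m$} if $(x^k)$ converges to a
point of $F$ for every problem of codimension $m$ and every choice of
operators, seed and perturbations. All our counterexamples use exact
projections and no perturbations.

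A \emph{round} is an interval $B=\{\kappa,\dots,\kappa'\}$ of iteration
numbers. It \emph{serves} the index $i$ \emph{at level} $f\in(0,1]$ if
\begin{equation}\label{serve}
\sum_{k=\kappa}^{\kappa'-1}\sum_\iota w^k(\iota)\Len(\iota)\le\frac1f
\qquad\text{and}\qquad
\sum_{k=\kappa}^{\kappa'}\sum_{\iota\in\I\langle i\rangle}
\frac{w^k(\iota)}{\Pos(i,\iota)}\ge f .
\end{equation}
These inequalities are adapted from conditions \textbf{C1} and
\textbf{C2} of \cite{KPH18}. For example, $L$ successive projections
serve each index they use at level $1/L$, and so does an equally
weighted average of $L$ projections.

A \emph{clock} is a sequence $(B_r,f_r)_{r\ge1}$ of disjoint rounds, in
increasing order, and levels with $\sum_rf_r=\infty$. Given a clock and
a finite set $J$ of indices, let $\mathcal R(J)$ be the set of those $r$
for which $B_r$ serves every member of $J$ at level $f_r$. The
\emph{frequency} of $J$ is
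\[
\Freq(J)=\liminf_{N\to\infty}
\frac{\sum_{r\le N,\ r\in\mathcal R(J)}f_r}{\sum_{r\le N}f_r}.
\]
We call $J$ \emph{linked} if $\sum_{r\in\mathcal R(J)}f_r=\infty$ for
some clock, which may depend on $J$. For a sequential method, this says
that there are disjoint stretches of the computation, each using all of
$J$, whose reciprocal lengths have infinite sum. All of these notions
depend on the schedule alone.

\subsection{Outline of the Main Results}

The conditions of \cite[Thm.~3.1]{KPH18} imply that every finite set of
indices has frequency $1$.\footnote{Indices with $C_i=\R^n$ are exempt
there. They may be left out of our hypotheses too, since they do not
affect any $C_J$.} Let $m\ge2$.

Our first convergence theorem says that a schedule succeeds in
codimension $m$ if every set of $2m-1$ indices is linked. Larger sets
need never be treated together. The same hypothesis does not suffice in
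codimension $m+1$. Hence no condition that is independent of the
codimension can characterize the successful schedules.

Our second convergence theorem is the main result. It says that sets of
$2m-2$ indices suffice if their frequencies are bounded away from zero,
and that sets of $2m-3$ indices do not. As a consequence, $1/(2m-2)$ is
the exact threshold for the proportion of sweeps in which each
constraint may be skipped. For linear equations in codimension $m\ge3$,
the corresponding numbers are $m-1$ and $1/(m-1)$.

Our third convergence theorem concerns finitely many infinite streams of
constraints, of which only certain coalitions can be used together.
Convergence is guaranteed if and only if any $2m-2$ streams belong to a
common coalition.

The proofs rest on a connection with Steinitz's theorem, by which a set
that positively spans $\R^m$ has a subset of at most $2m$ vectors that
does so \cite{Stei16,DGK63}. Its quantitative form, due to B\'ar\'any,
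Katchalski and Pach \cite{BKP82}, leads to the number $2m$ in our
problem. To go below $2m$, we show that a divergent algorithm needs
constraints that barely exclude each of its cluster points. We then show
that this is incompatible with the extremal and nearly extremal cases of
Steinitz's theorem.

\section{First Convergence Theorem}

\begin{theorem}[First Convergence Theorem]\label{first}
If every set of $\max(1,2m-1)$ indices is linked, then the schedule
succeeds in codimension $m$.
\end{theorem}

The proof is in sec.~\ref{proof1}. We first show that the dependence on
$m$ is real.

\subsection{Counterexamples When Fewer Indices Are Linked}
\label{counter}

Let $m\ge2$ and $q=2m-2$. Let $e_0,\dots,e_{m-1}$ be an orthonormal
basis of $\R^m$, and let $z_1,\dots,z_q$ be the vectors
$\pm e_1,\dots,\pm e_{m-1}$. For $1\le s\le q$ and $|\alpha|\le\pi/2$,
define a half-space \emph{of type $s$} by
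\[
H(s,\alpha)=\{y\mid(\cos\alpha\,z_s-\sin\alpha\,e_0)\cdot y\le0\}.
\]
It contains $z_t$ for every $t\ne s$.

Put $g_s(\alpha)=\sin\alpha\,z_s+\cos\alpha\,e_0$ and
$\Delta=\pi/(2N)$, where $N\ge4$ is an integer. The projection of
$g_s(\alpha+\Delta)$ on $H(s,\alpha)$ is $\cos\Delta\,g_s(\alpha)$. So
the successive projections on $H(s,j\Delta)$ for $j=N-1,\dots,0$, and
those for $j=-1,\dots,-N$, perform respectively the moves
\begin{equation}\label{moves}
z_s\mapsto c_Ne_0,\qquad e_0\mapsto-c_Nz_s,
\qquad\text{where }c_N=\cos^N\!\Delta\ge1-2/N .
\end{equation}
Positive multiples of these vectors are moved in the same way.

List the numbers $j\pi/2^{p+1}$ with $p\ge0$ and $|j|\le2^p$ as
$\alpha_1,\alpha_2,\dots$, so that those belonging to each $p$ are the
first $2^{p+1}+1$ terms. Let $C_{q(l-1)+s}=H(s,\alpha_l)$. The angles
$0$ and $\pm\pi/2$ show that $F=\{0\}$, so the codimension is $m$.

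\begin{prop}\label{star}
For these sets there is a schedule whose iterates diverge and which has
the following properties.
\begin{enumerate}
\item For large $k$, iteration $k$ uses a single index vector, whose
entries are distinct members of $\{1,\dots,k\}$.
\item For each index, the iterations that omit it have density
$1/(2m-2)$.
\item For the clock $(\{k\},1/k)_{k\ge1}$, each index has frequency
$1-1/(2m-2)$, and each set of $2m-3$ indices has frequency at least
$1/(2m-2)$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $s(r)\in\{1,\dots,q\}$ be congruent to $r$ modulo $q$, and fix $r_0$
with $r_0^2\ge9q$. Start at $z_{s(r_0-1)}$, and for $k<r_0^2$ use any
one set that contains this point.

For $r\ge r_0$, let $N$ be the largest power of $2$ with
$q(2N+1)\le r^2$. Iteration $r^2$ performs the two moves \eqref{moves}
that lead from $z_{s(r-1)}$ through $e_0$ to $z_{s(r)}$. For
$r^2<k<(r+1)^2$, iteration $k$ runs through all indices $i\le k$ whose
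type is not $s(r)$. These iterations do not move the point.

Thus $x^k$ is a positive multiple of $z_{s(r)}$ for $r^2<k\le(r+1)^2$.
Since $1-c_N=O(r^{-2})$, the norms have a positive limit, and so $(x^k)$
diverges. The squares have density $0$, and the integers $k$ with
$s(\lfloor\sqrt k\rfloor)=s$ have density $1/q$ for each $s$. Frequency
for our clock is lower logarithmic density, which equals the density
when the latter exists. Finally, any $q-1$ indices miss some type.
\end{proof}

A set of positive frequency is linked. Theorem~\ref{first} therefore
applies to this schedule in every codimension less than $m$.

\begin{corollary}\label{hierarchy}
For every $m\ge2$ there is a schedule that succeeds in each codimension
less than $m$ but fails for a family of half-spaces in $\R^m$.\qed
\end{corollary}

The schedule can be made sequential, by counting each projection as an
iteration and each former iteration as a round.

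For $m=2$ the number $2m-1=3$ cannot be lowered at all. The sets $C_i$
above are then all the half-planes bounded by lines through $0$ whose
angles are dyadic multiples of $\pi$. Any two of them share a ray at
such an angle. As in \eqref{moves}, we can travel between any two such
rays with arbitrarily small relative loss of norm. List all pairs of
indices, each infinitely often. For each entry, travel to a common ray
and apply the two projections, keeping the total loss small. Every pair
is then linked, but the iterates stay away from $F=\{0\}$.

\subsection{Preliminary Results}

In this subsection the schedule is arbitrary. We translate so that $0$
is in the relative interior of $F$. Let $Y$ be the linear span of $F$
and let $X=Y^\perp$, so that $\dim X=m$. The components of a vector $y$
are written $y_X$ and $y_Y$. By \textbf{A1}, all iterates and all
intermediate points of strings lie in the ball of radius
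$R=\|x^0\|+\sum_k\|\bm v^k\|$ about $0$. Let $\Omega$ be the compact set
of cluster points of $(x^k)$, and let $Z=\{z_X\mid z\in\Omega\}$.

\begin{lemma}\label{lyap}
Let $\phi:\R^n\to\R$ be convex, with $\phi(T_iy)\le\phi(y)$ for all $i$
and $y$. Then $\phi(x^k)$ converges, and the numbers
$D_k=\sum_\iota w^k(\iota)\bigl(\phi(x^k)-\phi(T[\iota]x^k)\bigr)$ have
finite sum.
\end{lemma}

\begin{proof}
Let $\ell$ be a Lipschitz constant of $\phi$ on the ball of radius $R$.
Jensen's inequality gives
$\phi(x^{k+1})\le\phi(x^k)-D_k+\ell\|\bm v^k\|$. So the bounded sequence
$\phi(x^k)+\ell\sum_{l\ge k}\|\bm v^l\|$ decreases by at least $D_k\ge0$
at step $k$.
\end{proof}

Taking $\phi(y)=\|y-c\|^2$ for $c\in F$, we see that all points of
$\Omega$ have the same norm and the same $Y$-component. This is a
standard property of Fej\'er monotone sequences
\cite[Fact~2.1, Lemma~2.2]{BDM15}. In particular, $Z$ lies on a sphere
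about $0$ in $X$.

Call the sum of the squared step lengths of a string its \emph{energy},
and let $E_k$ be the $w^k$-average of the energies of the strings at
iteration $k$. By \textbf{A1} and Lemma~\ref{lyap} with
$\phi=\|\cdot\|^2$, we have $\sum_kE_k<\infty$. The next lemma is a
variant of the estimates in \cite[sec.~3.2]{KPH18}.

\begin{lemma}\label{served}
Let $(B_r,f_r)$ be a clock, let $\kappa_r=\min B_r$, let $J$ be finite,
and let $\epsilon>0$. Then the sum of $f_r$ over all
$r\in\mathcal R(J)$ with $\max_{i\in J}d(x^{\kappa_r},C_i)>\epsilon$ is
finite. In particular, if $J$ is linked then
$\Omega\cap C_J\ne\emptyset$.
\end{lemma}

\begin{proof}
For the first assertion we may assume $J=\{i\}$. By \textbf{A2} and
compactness, there is $\theta\in(0,\epsilon/4]$ such that
$\|T_iy-y\|\ge\theta$ whenever $\|y\|\le R$ and
$d(y,C_i)\ge\epsilon/4$. Consider $r\in\mathcal R(J)$ with
$d(x^{\kappa_r},C_i)>\epsilon$, so large that
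$\sum_{k\ge\kappa_r}\|\bm v^k\|\le\epsilon/4$. It is enough to prove
\begin{equation}\label{cost}
\sum_{k\in B_r}E_k\ge\theta^2f_r .
\end{equation}

Suppose $\|x^k-x^{\kappa_r}\|\ge\epsilon/2$ for some $k\in B_r$. Then
the weighted sum of all step lengths in iterations
$\kappa_r,\dots,k-1$ is at least $\epsilon/4$. The Cauchy--Schwarz
inequality and the first part of \eqref{serve} give \eqref{cost}.

Otherwise $d(x^k,C_i)\ge\epsilon/2$ throughout $B_r$. Consider a string
from such an $x^k$ in which $i$ first occurs at position $p$. Either its
first $p-1$ steps move the point by at least $\epsilon/4$, or its $p$th
step has length at least $\theta$. In both cases its energy is at least
$\theta^2/p$. The second part of \eqref{serve} now gives \eqref{cost}.

If $J$ is linked, it follows that
$\liminf_k\max_{i\in J}d(x^k,C_i)=0$, so some cluster point lies in
$C_J$.
\end{proof}

We next encode the half-spaces that contain the sets. Let
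\[
C_i^\circ=\{a\mid a\cdot c\le1\text{ for all }c\in C_i\},\qquad
A_i=\{a_X\mid a\in C_i^\circ\},\qquad A=\bigcup_iA_i .
\]
Since $F$ contains a neighborhood of $0$ in $Y$, the components $a_Y$ of
the members of $\bigcup_iC_i^\circ$ are bounded. Hence there is a number
$M$, independent of $i$, such that
\begin{equation}\label{M}
a\cdot z_X\le M\qquad\text{for all }a\in A_i\text{ and }
z\in\Omega\cap C_i .
\end{equation}

We say that a subset of $X$ \emph{surrounds} $X$ if every nonzero linear
functional on $X$ is unbounded above on it. The set $A$ surrounds $X$.
Indeed, if $0\ne y\in X$ and $t>0$, then $ty$ lies outside some $C_i$,
and separation gives $a\in C_i^\circ$ with $a_X\cdot y>1/t$.

A point $y\in X$ is \emph{grazed} if there are $a_r\in A$ such that
\[
a_r\cdot y\to\infty\qquad\text{and}\qquad a_r\cdot y/\|a_r\|\to0 .
\]
The origin is not grazed. If $A$ lies within bounded distance of
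finitely many lines through $0$, then no point is grazed.

\begin{prop}\label{graze}
If $(x^k)$ diverges, then every point of $Z$ is grazed.
\end{prop}

\begin{proof}
Let $z\in\Omega$, and suppose $z_X$ is not grazed. We first show that
there are $\delta,K>0$ such that, for every $i$,
\begin{equation}\label{local}
\|T_iy-z\|^2-\|y-z\|^2\le K\bigl(\|y\|^2-\|T_iy\|^2\bigr)
\qquad\text{if }\|y-z\|\le\delta .
\end{equation}
Otherwise \eqref{local} fails with $\delta=1/r$ and $K=r$ for some $y_r$
and $y_r'=T_{i_r}y_r$. Then $y_r'\ne y_r$, and
$t_r=\|y_r\|^2-\|y_r'\|^2\ge\gamma\|y_r-y_r'\|^2>0$. Put
$a_r=2(y_r-y_r')/t_r$. For every $c\in\R^n$,
\[
\|y_r'-c\|^2-\|y_r-c\|^2=t_r(a_r\cdot c-1).
\]
Taking $c\in C_{i_r}$ shows that $a_r\in C_{i_r}^\circ$. Taking $c=z$
gives $a_r\cdot z>r$. Taking $c=y_r$ gives
$a_r\cdot y_r\le1+1/\gamma$, whence
$a_r\cdot z\le1+1/\gamma+\|a_r\|/r$. The components $(a_r)_Y$ are
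bounded, so the vectors $(a_r)_X$ show that $z_X$ is grazed. This
contradiction proves \eqref{local}.

Choose a $C^2$ function $g$ on $[0,\infty)$ that is constant on
$[\delta^2,\infty)$ and satisfies $g(0)=0$, $g'(0)>0$ and
$0\le g'\le1$. Let $\psi(y)=g(\|y-z\|^2)$. Then
\[
\psi(T_iy)-\psi(y)\le K\bigl(\|y\|^2-\|T_iy\|^2\bigr)
\]
for \emph{all} $y$. For $\|y-z\|\le\delta$ this follows from
\eqref{local}, and elsewhere $\psi(y)$ is already maximal.

The Hessian of $\psi$ is bounded, so after increasing $K$ the function
$\phi=\psi+K\|\cdot\|^2$ is convex. By Lemma~\ref{lyap}, both
$\phi(x^k)$ and $\|x^k\|^2$ converge. Hence $\psi(x^k)$ converges. Its
limit is $0$ because $z\in\Omega$, and so $x^k\to z$.
\end{proof}

\subsection{Proof of the First Convergence Theorem}\label{proof1}

A \emph{circuit} is a minimal set of nonzero vectors whose convex hull
contains $0$. A circuit with $d+1$ members positively spans a subspace
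of dimension $d$.

\begin{fact}\label{circuits}
Let $S\subseteq X$.
\begin{enumerate}
\item If $0\ne v\in S$ and $-v$ is a nonnegative combination of members
of $S$, then $v$ belongs to a circuit in $S$.
\item If $S=-S$ and every circuit in $S$ has two members, then $S$ lies
on linearly independent lines through $0$.
\end{enumerate}
\end{fact}

For (1), use Carath\'eodory's theorem to write $-v$ as a positive
combination of independent members of $S$. For (2), expand each member
in a maximal independent subset and adjust signs to obtain a circuit.

We say that finitely many vectors \emph{cover} a set $K$ \emph{at height
$h$} if each $y\in K$ satisfies $a\cdot y>h$ for one of those vectors
$a$. For a set $A$ that surrounds $X$, let $s(A)$ be the least $q$ such
that, for every $h$, at most $q$ members of $A$ cover the unit sphere of
$X$ at height $h$. The inequality in the next lemma also follows from
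\cite{BKP82}. What we need is its case of equality, which for cones is
the classical case of equality in Steinitz's theorem.

\begin{lemma}\label{steinitz}
Let $A$ be any set that surrounds a Euclidean space $X$ of dimension
$m\ge1$. Then $s(A)\le2m$. If $s(A)=2m$, then $A$ lies within bounded
distance of $m$ lines through $0$.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=1$ being clear. Let $U$ be the
compact set of \emph{limit directions} of $A$, that is, the limits of
$a_r/\|a_r\|$ with $a_r\in A$ and $\|a_r\|\to\infty$. If some members of
$U$ cover a compact set at height $0$, then equally many members of $A$
cover it at any prescribed height. Note also that the projection $A_E$
of $A$ on a subspace $E$ surrounds $E$.

If $0\notin\conv U$, some linear functional is negative on $U$, and so
is bounded above on $A$. Hence $U$ contains a circuit. Take any circuit
in $U$. Let it have $d+1$ members, and let $E$ be its orthogonal
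complement. Given $h$, cover the unit sphere of $E$ at height $h$ by
$s(A_E)$ members of $A$ (none if $E=\{0\}$). The uncovered part of the
unit sphere of $X$ is compact and misses $E$, so the circuit covers it
at height $0$. Therefore
\begin{equation}\label{count}
s(A)\le d+1+s(A_E)\le d+1+2(m-d)\le2m .
\end{equation}

Now suppose $s(A)=2m$. By \eqref{count}, every circuit in $U$ has two
members. So $U_0=U\cap(-U)$ lies on independent lines, by
Fact~\ref{circuits}.

\smallskip
\emph{Claim. If $a_r\in A$, $\|a_r\|\to\infty$ and
$a_r/\|a_r\|\to u\in U_0$, then the components $b_r$ of $a_r$ in
$E=u^\perp$ are bounded.}

By \eqref{count} and induction, $A_E$ lies within bounded distance of
$m-1$ lines. As $A_E$ surrounds $E$, these lines are independent, and
all $2m-2$ unit vectors on them are limit directions of $A_E$. If the
Claim fails, we may assume that $\|b_r\|\to\infty$ and that
$b_r/\|b_r\|$ tends to one of these unit vectors, say $u'$.

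The other $2m-3$ of them cover $\{y\in E\mid\|y\|=1,\ u'\cdot y\le0\}$
at height $0$. Given $h$, cover this set at height $h$ by $2m-3$ members
of $A$. The unit vectors $y\in X$ that remain uncovered and satisfy
$u\cdot y\ge0$ form a compact set $K$, on which
$\max(u\cdot y,u'\cdot y)\ge c$ for some $c>0$.

Write $a_r=t_ru+b_r$, so that $t_r/\|b_r\|\to\infty$. For large $r$ and
all $y\in K$ we have
\[
a_r\cdot y\ge\min\bigl(ct_r-\|b_r\|,\ c\|b_r\|/2\bigr)>h .
\]
So a single $a_r$ covers $K$. What remains is a compact set on which
$u\cdot y<0$, and one more member of $A$ covers it because $-u\in U$.
Thus $s(A)\le2m-1$, a contradiction. The Claim is proved.

\smallskip
The Claim implies that each $u\in U_0$ is isolated in $U$. For if other
limit directions approached $u$, a diagonal choice would give a sequence
that violates it. Hence $U_1=U\setminus U_0$ is compact. Let $L$ be the
span of $U_0$. Then $\conv U_1$ misses $L$, since otherwise
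Fact~\ref{circuits} would put a member of $U_1$ in a circuit, and so in
$U_0$.

If $L\ne X$, separation gives a nonzero $y\perp L$ with $u\cdot y<0$ for
all $u\in U_1$. Choose $a_r\in A$ that converge in direction and satisfy
$a_r\cdot y\to\infty$. The limit direction cannot be in $U_1$, and by
the Claim it cannot be in $U_0$. So $L=X$ and $U=U_0$. The Claim now
shows that $A$ is within bounded distance of the $m$ lines that contain
$U_0$.
\end{proof}

\begin{prop}\label{certificate}
For any schedule, either $(x^k)$ converges to a point of $F$, or there
is a set $J$ of at most $\max(1,2m-1)$ indices with
$\Omega\cap C_J=\emptyset$.
\end{prop}

\begin{proof}
If $(x^k)$ converges to a point outside $F$, one index suffices. Suppose
it diverges. By Proposition~\ref{graze}, $Z$ lies on a sphere of
positive radius, and $A$ is not within bounded distance of finitely many
lines through $0$. By Lemma~\ref{steinitz}, at most $2m-1$ members of
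$A$ cover that sphere at height $M$. Choose for each of them an $A_i$
that contains it, and let $J$ consist of these indices $i$. Then
$\Omega\cap C_J=\emptyset$ by \eqref{M}.
\end{proof}

Subsets of linked sets are linked. So under the hypothesis of
Theorem~\ref{first}, Lemma~\ref{served} excludes the second alternative.
This proves the theorem.\qed

\section{Second Convergence Theorem}

A uniform lower bound on frequencies saves one more index, and the
resulting number is optimal in every codimension $m\ge2$.

\begin{theorem}[Second Convergence Theorem]\label{second}
Let $m\ge2$. Suppose that for some clock and some $\eta>0$, every set of
$2m-2$ indices has frequency at least $\eta$. Then the schedule succeeds
in codimension $m$. This is false if $2m-2$ is replaced by $2m-3$.
\end{theorem}

The last assertion is contained in Proposition~\ref{star}. That
proposition and the inequality
$1-\Freq(J)\le\sum_{i\in J}(1-\Freq(\{i\}))$ also give a sharp condition
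that involves only one index at a time.

\begin{corollary}\label{threshold}
Let $m\ge2$ and $\delta\ge0$. The requirement that, for some clock,
every index have frequency at least $1-\delta$ guarantees success in
codimension $m$ if and only if $\delta<1/(2m-2)$.\qed
\end{corollary}

\subsection{Examples}

For $k\ge1$ let $S_k$ be a nonempty subset of $\{1,\dots,k\}$, regarded
as the constraints that are available at time $k$. When all of them are
always available, the following methods are Examples 1 and 2 of
\cite{KPH18}.

\subsubsection*{Example 1}
Let $x^{k+1}=|S_k|^{-1}\sum_{i\in S_k}P_i(x^k)$. The round $\{k\}$
serves every member of $S_k$ at level $1/k$. Suppose each index is
unavailable at a set of times of upper density at most $\delta$. Since
lower logarithmic density is at least lower density, the iterates
converge to a point of $F$ if $(2m-2)\delta<1$. The outages may be
arbitrarily long and may be coordinated by an adversary.

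\subsubsection*{Example 2}
Let $x^{k+1}$ be obtained from $x^k$ by projecting successively, in any
order, on the sets $C_i$ with $i\in S_k$. The same conclusion holds, and
Proposition~\ref{star} shows that it is sharp for this very method. In
$\R^3$, for instance, every outage rate below $25\%$ is harmless,
whereas a rate of exactly $25\%$ can cause divergence.

\subsection{Proof of the Second Convergence Theorem}

We will deduce the theorem from the following statement about an
arbitrary schedule.

\begin{prop}\label{measure}
Let $m\ge2$ and $\eta>0$. Suppose a Borel probability measure $\nu$ on
$\Omega$ satisfies $\nu(C_J)\ge\eta$ whenever $|J|\le2m-2$. Then $(x^k)$
converges to a point of $F$.
\end{prop}

Its geometric core is the next lemma. A \emph{cone} here is a set closed
under multiplication by nonnegative scalars, and need not be convex.
Recall that a set positively spans $X$ just if every nonzero $y\in X$
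has positive inner product with one of its members.

\begin{lemma}\label{cone}
Let $\dim X=m\ge3$. There do not exist a closed cone $V\subseteq X$ and
a compact set $Z\subseteq X\setminus\{0\}$ with all of the following
properties.
\begin{itemize}
\item[\textup{\textbf{V1}.}] $V$ positively spans $X$.
\item[\textup{\textbf{V2}.}] For each $z\in Z$, the ratio
$v\cdot z/\|v\|$ takes arbitrarily small positive values on
$V\setminus\{0\}$.
\item[\textup{\textbf{V3}.}] For any $2m-2$ members of $V$, some
$z\in Z$ has nonpositive inner product with all of them.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose they exist. By \textbf{V3}, $Z$ is nonempty, and
\begin{equation}\label{nospan}
\text{no set of at most $2m-2$ members of $V$ positively spans $X$.}
\end{equation}
We show that $V$ lies in $m-1$ planes with a common line, as the normals
in sec.~\ref{counter} do, and then find a point at which \textbf{V2}
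fails.

\smallskip
\emph{Step 1: A circuit with three members.}
By \textbf{V1} and Fact~\ref{circuits}, each nonzero member of $V$ is in
a circuit. If all circuits had two members, then $V=-V$ would lie on
finitely many lines, contrary to \textbf{V2}. So some circuit has
$d+1\ge3$ members. Let $\Pi$ be its span.

Apply Lemma~\ref{steinitz} to the projection of $V$ on $\Pi^\perp$. It
shows that at most $2(m-d)$ further members of $V$ extend the circuit to
a set that positively spans $X$. By \eqref{nospan}, we must have $d=2$,
and equality must hold in that lemma. A cone within bounded distance of
finitely many lines through $0$ is contained in them. So the projection
of $V$ lies on the lines spanned by some basis $e_2,\dots,e_{m-1}$ of
$\Pi^\perp$.

Scale the members $v_0,v_1,v_2$ of the circuit so that their sum is $0$.
For $2\le j\le m-1$ define
\[
V_j^\pm=V\cap(\pm e_j+\Pi).
\]
These $2m-4$ sets are nonempty, and every member of $V\setminus\Pi$ has
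a positive multiple in one of them.

\smallskip
\emph{Step 2: Each $V_j^\pm$ is unbounded.}
Consider $V_j^+$, the other sign being similar. Apply \textbf{V3} to
$v_0,v_1,v_2$ and one member of each of the other $2m-5$ sets. The
resulting $z$ is orthogonal to $\Pi$ and to every $e_l$ with $l\ne j$,
and $e_j\cdot z>0$. The members of $V$ with $v\cdot z>0$ are therefore
the positive multiples of members of $V_j^+$. As $v\cdot z$ is constant
on $V_j^+$, property \textbf{V2} shows that $V_j^+$ is unbounded.

\smallskip
\emph{Step 3: All the sets $V_j^++V_j^-\subseteq\Pi$ lie on one ray.}
Let $\sigma\in V_j^++V_j^-$. Then
\begin{equation}\label{critical}
\text{$\sigma$ and two members of $V\cap\Pi$ never positively span
$\Pi$.}
\end{equation}
Otherwise, add to those two members one member of each $V_l^\pm$,
choosing the pair for $l=j$ to have sum $\sigma$. The resulting $2m-2$
vectors would positively span $X$, contrary to \eqref{nospan}.

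By \eqref{critical}, $-\sigma$ is not in the open sector between two of
$v_0,v_1,v_2$. So $\sigma$ lies on one of the three rays generated by
$-v_0,-v_1,-v_2$.

Choose $p_r\in V_j^+$ that tend to infinity and converge in direction.
For each fixed $p\in V_j^-$, the sums $p_r+p$ have that same limit
direction. It is therefore the direction of some $-v_l$, and
$p_r+p\in\R v_l$ for all large $r$. Hence any two members of $V_j^-$
differ by a multiple of $v_l$. Now $V_j^-$ is unbounded and its limit
directions are parallel to $v_l$. Exchanging signs in this argument
shows that any two members of $V_j^+$ also differ by a multiple of
$v_l$. Thus $V_j^++V_j^-$ is an unbounded subset of the ray generated by
$-v_l$.

This ray does not depend on $j$. For suppose that two values of $j$
gave, say, $-v_0$ and $-v_1$. Choose one member of each of the $2m-4$
sets, so that the pairs for those two values have nonzero sums. Together
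with $v_0$ and $v_1$ they positively span $X$, contrary to
\eqref{nospan}. Let $e_0$ generate the common ray.

\smallskip
\emph{Step 4: Extreme members of $V$.}
Extend $e_0$ to a basis $e_0,e_1$ of $\Pi$, and replace each $e_j$ with
$j\ge2$ by a member of $V_j^+$. Then $e_0,\dots,e_{m-1}$ is a basis of
$X$. By Step 3, every member of $V\setminus\R e_0$ is a positive
multiple of a vector $\pm e_j+\lambda e_0$ with $1\le j\le m-1$. The
sets
\[
\Lambda_j^\pm=\{\lambda\mid\pm e_j+\lambda e_0\in V\}
\]
are closed and nonempty.

We have $\lambda^++\lambda^-\ge0$ whenever
$\lambda^\pm\in\Lambda_j^\pm$. For $j\ge2$ this is Step 3. For $j=1$ it
follows from \eqref{critical}, with $\sigma$ a positive multiple of
$e_0$; such a $\sigma$ exists because $m\ge3$. Consequently each
$\Lambda_j^\pm$ has a least element. Put
\[
b_j^\pm=\pm e_j+(\min\Lambda_j^\pm)\,e_0,\qquad
Q=\{z\in Z\mid b_j^\pm\cdot z\le0\text{ for all $j$ and both signs}\}.
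\]
Each sum $b_j^++b_j^-$ is a nonnegative multiple of $e_0$, and $Q$ is
nonempty by \textbf{V3}.

\smallskip
\emph{Step 5: The contradiction.}
Let $z\in Q$. If $e_0\cdot z=0$, then $z=0$, which is excluded. If
$e_0\cdot z<0$, then the only members of $V$ with $v\cdot z>0$ are
positive multiples of $-e_0$, contrary to \textbf{V2}. Hence
\begin{equation}\label{up}
e_0\cdot z>0\qquad\text{for every }z\in Q .
\end{equation}
Fix $z\in Q$. By \eqref{up}, $(b_j^++b_j^-)\cdot z\ge0$, so
$b_j^\pm\cdot z=0$ for all $j$ and both signs. Property \textbf{V2} now
provides one of these vectors, say $b$, and positive numbers
$\epsilon_r\to0$ such that $b+\epsilon_re_0\in V$.

Apply \textbf{V3} to the vectors $b_j^\pm$, with $b$ replaced by
$b+\epsilon_re_0$, to obtain $z_r\in Z$. The sum of the modified pair is
a positive multiple of $e_0$, so $e_0\cdot z_r\le0$. Any cluster point
of $(z_r)$ lies in $Q$ and violates \eqref{up}.
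\end{proof}

To pass from the set $A$ to a cone, we use the standard lexicographic
description of limits of half-spaces.

\begin{lemma}\label{lex}
Let $a_r\in X$ and $\|a_r\|\to\infty$. After passing to a subsequence,
there are orthonormal vectors $u_1=\lim a_r/\|a_r\|,u_2,\dots,u_p$ such
that $G=\{y\mid a_r\cdot y\to\infty\}$ is the set of those $y$ for which
the list $u_1\cdot y,\dots,u_p\cdot y$ has a nonzero term and its first
nonzero term is positive.
\end{lemma}

\begin{proof}
Choose $u_1$ as a limit direction. Given $u_1,\dots,u_j$, stop if the
components of $a_r$ orthogonal to them are bounded. Otherwise pass to a
subsequence along which those components tend to infinity with a limit
direction $u_{j+1}$. If $u_j\cdot y$ is the first nonzero term, then
$a_r\cdot y$ tends to infinity with its sign. If there is no nonzero
term, then $a_r\cdot y$ is bounded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{measure}]
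Every $C_i$ meets $\Omega$, so it is enough to prove convergence.
Suppose $(x^k)$ diverges. Then all points of $Z$ are grazed, and $Z$
lies on a sphere of positive radius. Let $q=2m-2$, and let $\mu$ be the
image of $\nu$ under $z\mapsto z_X$. By \eqref{M},
\begin{equation}\label{mass}
\mu\{y\mid a_1\cdot y\le M,\dots,a_q\cdot y\le M\}\ge\eta
\qquad\text{for all }a_1,\dots,a_q\in A .
\end{equation}

\emph{The case $m\ge3$.} Let $V_0$ be the cone of all $v\in X$ for which
some $a\in A$ satisfies
\[
\mu\{y\mid v\cdot y>0,\ a\cdot y\le M\}<\eta/q .
\]
By \eqref{mass}, $V_0$ has property \textbf{V3}. Since $Z$ is compact,
so does its closure $V$.

Take a sequence in $A$ as in Lemma~\ref{lex}, and let
$v(\epsilon)=u_1+\epsilon u_2+\dots+\epsilon^{p-1}u_p$. For each fixed
$y$ and all sufficiently small $\epsilon>0$, we have
$v(\epsilon)\cdot y>0$ just if $y\in G$. By dominated convergence,
\[
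\lim_{\epsilon\downarrow0}\mu\{y\notin G\mid v(\epsilon)\cdot y>0\}=0,
\qquad
\lim_{r\to\infty}\mu\{y\in G\mid a_r\cdot y\le M\}=0 .
\]
Hence $v(\epsilon)\in V_0$ for all small $\epsilon>0$.

Since $A$ surrounds $X$, each nonzero $y$ lies in the set $G$ of some
such sequence. This gives \textbf{V1}. Since each $z\in Z$ is grazed, it
lies in the set $G$ of a sequence with $u_1\cdot z=0$. This gives
\textbf{V2}, and Lemma~\ref{cone} is contradicted.

\smallskip
\emph{The case $m=2$.} Now $Z$ lies on a circle. For each $z\in Z$,
apply Lemma~\ref{lex} to a sequence showing that $z$ is grazed. We get
$u_1\perp z$ and $u_2=z/\|z\|$. So the part of the circle outside $G$ is
a semicircle $D_z$ with endpoints $z$ (excluded) and $-z$ (included). By
\eqref{mass} and Fatou's lemma,
\[
\eta_0=\inf\{\mu(D_z\cap D_{z'})\mid z,z'\in Z\}\ge\eta>0 .
\]

Choose two of these semicircles, $D$ and $D'$, whose intersection $Q$
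has $\mu(Q)<2\eta_0$. The set $Q$ is an arc, possibly a single point, of
positive measure. Order it, and let $z\in Q$ be the first median of the
restriction of $\mu$ to $Q$. Then $z$ is in the support of $\mu$, so
$z\in Z$, and the part of $Q$ strictly on either side of $z$ has measure
at most $\mu(Q)/2$.

The arcs $D$ and $D'$ contain $z$ but not $-z$. Thus $D\cap D_z$ and
$D'\cap D_z$ are initial subarcs of $D_z$, and one contains the other.
The smaller equals $Q\cap D_z$, which has measure at most
$\mu(Q)/2<\eta_0$. This contradicts the definition of $\eta_0$.
\end{proof}

\subsubsection*{Completion of the Proof of the Second Convergence
Theorem}
Let $\kappa_r=\min B_r$, and let $\nu$ be a weak limit of a subsequence
of the probability measures
\[
\nu_N=\sum_{r\le N}f_r\,\delta_{x^{\kappa_r}}\Big/\sum_{r\le N}f_r ,
\]
where $\delta_x$ is the unit mass at $x$. Since $d(x^k,\Omega)\to0$ and
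$\sum_rf_r=\infty$, the measure $\nu$ is carried by $\Omega$.

For finite $J$ and $\epsilon>0$, let
$K_\epsilon=\{y\mid\max_{i\in J}d(y,C_i)\le\epsilon\}$.
Lemma~\ref{served} gives $\liminf_N\nu_N(K_\epsilon)\ge\Freq(J)$. As
$K_\epsilon$ is closed, $\nu(K_\epsilon)\ge\Freq(J)$. Letting
$\epsilon\downarrow0$, we obtain
\begin{equation}\label{nu}
\nu(C_J)\ge\Freq(J).
\end{equation}
Proposition~\ref{measure} completes the proof.\qed

\subsection{Linear Equations}

\begin{prop}\label{linear}
For problems in which every $C_i$ is an affine subspace, the number
$2m-2$ in the sufficient conditions of Theorem~\ref{second} and
Corollary~\ref{threshold} can be replaced by $m-1$. For $m\ge3$ both
resulting conditions are sharp.
\end{prop}

\begin{proof}
After our translation, $A_i=C_i^\perp$. Suppose all sets of $m-1$
indices have frequency at least $\eta>0$, but $(x^k)$ diverges. Let
$\mu$ be the image on $Z$ of the measure in \eqref{nu}. Each line in $X$
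orthogonal to $m-1$ independent members of $A$ has $\mu$-measure at
least $\eta$. As $0\notin Z$, there are only finitely many such lines.
Each nonzero $a\in A$ belongs to a basis of $X$ contained in $A$, and so
is orthogonal to $m-1$ independent lines of this kind. Hence $A$ lies on
finitely many lines, contrary to Proposition~\ref{graze}.

For sharpness, replace each half-space of Proposition~\ref{star} by its
boundary. The moves \eqref{moves} are unchanged. While the iterate is a
multiple of $e_j$, omit both types $s$ with $z_s=\pm e_j$. The iterates
still diverge. Each index now has frequency $1-1/(m-1)$, and any $m-2$
indices have frequency at least $1/(m-1)$.
\end{proof}

\section{Third Convergence Theorem}

Suppose the indices are partitioned into finitely many infinite sets,
called \emph{streams}. A stream might consist of the successive
measurements of one sensor. Let $\Sigma$ be a collection of nonempty
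sets of streams, called \emph{coalitions}, such that every stream
belongs to a coalition. The indices of a coalition are those of its
streams. We say that a schedule \emph{obeys} $\Sigma$ if:
\begin{enumerate}
\item each iteration uses only indices of a single coalition; and
\item every finite set of indices of a single coalition is linked.
\end{enumerate}
Condition (2) says that each coalition, taken by itself, is treated
thoroughly. The question is whether this solves the whole problem.

\begin{theorem}[Third Convergence Theorem]\label{third}
Let $m\ge2$. Every schedule that obeys $\Sigma$ succeeds in codimension
$m$ if and only if every set of at most $2m-2$ streams is contained in a
coalition.
\end{theorem}

For example, in $\R^3$ it is safe to use five streams four at a time,
but it is not safe to use four streams three at a time.

\subsection{Proof of the Third Convergence Theorem}

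Suppose the condition on $\Sigma$ holds and the schedule obeys $\Sigma$.
For each coalition, Lemma~\ref{served} and compactness give a point of
$\Omega$ that lies in $C_i$ for all indices $i$ of that coalition. Let
$\nu$ be the average of the unit masses at these points. Then
$\nu(C_J)\ge1/|\Sigma|$ whenever $|J|\le2m-2$, and
Proposition~\ref{measure} applies.

Conversely, suppose some set of at most $q=2m-2$ streams lies in no
coalition. Subdivide these streams into exactly $q$ infinite sets
$I_1,\dots,I_q$. Let the indices in $I_s$ enumerate the half-spaces
$H(s,\alpha_l)$, $l\ge1$, of sec.~\ref{counter}, and put $C_i=\R^m$ for
all other indices. Then $F=\{0\}$. Each coalition misses some $I_s$, and
all of its sets then contain $z_s$.

List the nonempty finite sets of indices that lie within a single
coalition as $J_1,J_2,\dots$, each occurring infinitely often. Start at
$e_0$, and let stage $r$ consist of three iterations. The first moves to
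a positive multiple of some $z_s\in C_{J_r}$. The second runs through
$J_r$, and so does not move the point. The third returns to a positive
multiple of $e_0$. For the first and third we use \eqref{moves} with
$N=2^{r+1}$, and each of these moves uses only one stream.

Every listed set $J$ is served infinitely often at level $1/|J|$, so the
schedule obeys $\Sigma$. The norms of the iterates have a positive
limit, so the schedule does not succeed.\qed

\section{Discussion and Conclusion}

Earlier conditions on schedules for infinitely many arbitrary convex
sets require every finite collection of the sets to be treated together.
We have shown that in codimension $m\ge2$ it is enough to do this for
collections of $2m-1$ sets. If it is done with frequency bounded away
from zero, or if the sets come from finitely many streams as in
Theorem~\ref{third}, then the exact number is $2m-2$. When $m$ is not
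known, any upper bound for it, such as $n$, may be used. Summable
perturbations were allowed throughout, so these algorithms are
perturbation resilient in the sense needed for superiorization (see
\cite[sec.~5]{KPH18}).

The results also quantify the difference between finitely and infinitely
many constraints. With finitely many, each constraint may be skipped in
any proportion less than $1$ of the sweeps. With infinitely many, the
threshold is $1/(2m-2)$. It tends to $0$ as $m$ grows, so no positive
tolerance is valid in all dimensions at once.

Two questions remain open. For $m\ge3$ we do not know whether $2m-1$ can
be lowered to $2m-2$ in Theorem~\ref{first}, where no uniformity is
assumed. By sec.~\ref{counter} it cannot be lowered to $2m-3$, and it is
optimal for $m=2$. Also, our exact criteria concern classes of schedules
specified by frequencies or by coalitions, and do not characterize the
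individual schedules that succeed. By Corollary~\ref{hierarchy}, any
such characterization must depend on the codimension.

\end{document}
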